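# MaxZoom: Max-Affine Regression without Separation via Gaussian Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a maximum of $k$ affine functions to Gaussian data in $\mathbb R^d$ is known to be tractable when the slopes are well separated. Ordinary convex functions, however, have nearly parallel pieces and pieces that are active only on thin regions. For such functions, known algorithms take time exponential in a power of $k$ or of $1/\varepsilon$. We introduce MaxZoom, a randomized procedure that reweights the data toward the region where one piece is active. With no separation assumption, it learns the function from noisy labels to $L^2$ error $\varepsilon$ in time $\mathrm{poly}(d)\exp(\mathrm{polylog}(k/\varepsilon))$. The output has at most $k$ pieces and approximates every piece that is active with probability at least $\varepsilon$. For exact labels, the time improves to $\mathrm{poly}(d,k,1/\varepsilon)+(k/\varepsilon)^{O(\log(k/\varepsilon))}$. The same method learns intersections of $k$ halfspaces under the Gaussian distribution in time $(dk/\varepsilon)^{O(\log(k/\varepsilon))}$.

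## 1 Introduction

Max-affine regression is the problem of learning a function
$$f(x)=\max_{1\le j\le k}\big(\langle w_j,x\rangle+b_j\big)$$
from random examples. It is the parametric form of convex regression [15], it contains real phase retrieval, and it is the problem of learning one maxout unit. With Gaussian covariates, polynomially many samples suffice, so the difficulty is computational. The end-to-end algorithm of Ghosh, Pananjady, Guntuboyina and Ramchandran [11] takes time exponential in $k$. Work on regression with self-selection bias [4, 10, 12] gave improved bounds, and Zhou [20] recently reached polynomial time.

The self-selection model includes a separation condition: $|\langle w_i,w_j\rangle|\le |w_i|^2-\Delta^2$ for $i\ne j$, where $\Delta$ and the bound on the slopes are constants. Simple convex functions violate it. In $\max\{0,x,2x-1\}$, every piece is active with constant probability, yet the condition fails for every $\Delta>0$. A piecewise linear approximation of a smooth convex function is further from the model still, since neighboring pieces are almost parallel.

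Two natural approaches avoid separation. One finds the span of the slopes and searches it exhaustively, at cost $(k/\varepsilon)^{O(k^2)}$. The other fits a polynomial of degree $\mathrm{poly}(1/\varepsilon)$. A typical piece is active with probability about $1/k$, so identifying the pieces calls for $\varepsilon=1/\mathrm{poly}(k)$. Both approaches are then exponential. The remaining question is the following.

*Can an arbitrary maximum of $k$ affine functions be learned under the Gaussian distribution without an exponential dependence on either $k$ or $1/\varepsilon$?*

We show that it can, in quasi-polynomial time.

### 1.1 A geometric view of the pieces

Each piece is active on a polyhedron, which we call its *cell*. If we could place a narrow Gaussian inside the cell, linear regression under that Gaussian would return the piece. There are two obstacles. A Gaussian that is narrow in every direction contains none of our samples. The cell may also be extremely thin in directions that we do not know.

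### 1.2 MaxZoom: localizing to a single piece

We use a different tool for each obstacle. Polynomial regression of polylogarithmic degree simulates a Gaussian of width $1/\mathrm{polylog}(k/\varepsilon)$ around a random center. Importance weighting narrows the data distribution much further, but only in a few directions. MaxZoom uses the first tool to find the directions in which to apply the second.

### 1.3 Theoretical guarantees

**Informal Theorem 4.5 (Regression without separation).** Every maximum of $k$ affine functions with bounded coefficients can be learned from noisy Gaussian examples, by a hypothesis with at most $k$ pieces, in time $\mathrm{poly}(d)\exp(\mathrm{polylog}(k/\varepsilon))$.

The analysis follows one cell. In each round, with inverse quasi-polynomial probability, the procedure either finds the piece or multiplies the probability of its cell by $3/2$. The second outcome can occur only logarithmically many times.

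### 1.4 Learning from exact or binary labels

Exact labels reveal membership in the epigraph of $f$, so the task becomes that of finding the facets of a polyhedron. A Gaussian tail estimate then gives a much cheaper way to choose directions. This argument applies to any intersection of halfspaces.

### 1.5 Contributions

- **MaxZoom**, to our knowledge the first algorithm for general max-affine regression that is quasi-polynomial in both $k$ and $1/\varepsilon$.
- **A geometric lemma** showing that a polyhedron with few facets and non-negligible Gaussian mass has many points far from all of its facets, except those across which it is thin.
- **A logarithmic exponent** for exact labels and for intersections of halfspaces.

### 1.6 Related Work

**Max-affine regression and self-selection.** Ghosh et al. [11] combine a spectral step, a search and alternating minimization, under nondegeneracy conditions on the pieces. Gaitonde and Mossel [10] and Zhou [20] treat max-affine regression as a case of the separated self-selection model of [4]. In that model Zhou's algorithm is faster than ours. Our theorem covers the instances that the model excludes.

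**Learning without separation.** Chen, Klivans and Meka [3] learn homogeneous piecewise linear functions in time $\mathrm{poly}(d)\exp(\mathrm{poly}(k/\varepsilon))$. Lipschitz convex functions can be learned with $d^{O(1/\varepsilon^2)}$ samples [9]. Diakonikolas and Kane [6] obtain quasi-polynomial time for positive *sums* of ReLUs, using low-rank moment tensors. For intersections of halfspaces, Klivans, O'Donnell and Servedio [13] obtain time $d^{O(\log k)\mathrm{poly}(1/\varepsilon)}$. Vempala [19] obtains $\mathrm{poly}(d)$ times the smaller of $k^{O(\log k/\varepsilon^4)}$ and $(k/\varepsilon)^{O(k)}$.

**Techniques.** Reweighting toward a hyperplane is used to learn a single halfspace in [1, 7], and repeated Gaussian tilting is the basis of Eldan's stochastic localization [8]. We use Hermite regression as in [13] and spectral dimension reduction as in [11, 19]. Gradients of smoothed functions appear, with query access, in [5]. The last step of Lemma 4.3 is a standard small-ball shift argument [14]. Proposition 4.6 examines points lying beyond a facet, as does Nazarov's bound on Gaussian surface area [16].

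## 2 Problem Setting

Let $\gamma$ be the standard Gaussian measure, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the $L^2(\gamma)$ norm. For $\ell(x)=\langle w,x\rangle+b$ we have $\|\ell\|^2=|w|^2+b^2$.

**Definition 2.1 (Max-affine model).** Let $f=\max_{j\le k}\ell_j$, where each $\ell_j$ is affine on $\mathbb R^d$ and $\|\ell_j\|\le1$. We observe independent pairs $(X,Y)$ with
$$X\sim\gamma,\qquad \mathbb E[Y\mid X]=f(X),\qquad \operatorname{Var}(Y\mid X)\le1.$$
The *cell* of $\ell_j$ is $C_j=\{x:f(x)=\ell_j(x)\}$.

The noise may depend on $X$, and other bounds are handled by rescaling. We delete repeated pieces and pieces with null cells. The slopes are then distinct, and the maximizing index $J(x)$ is unique almost everywhere. Running time counts samples and real arithmetic operations.

Throughout, $L$ is larger than a sufficiently large absolute constant, and constants in $O(\cdot)$ are absolute. In the theorems we take $L=\Theta(\log(k/\varepsilon))$. We write $n$ for the dimension in which the procedure runs.

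## 3 MaxZoom: A Randomized Localization Procedure

**Definition 3.1 (Zooms and runs).** Let $\mu$ be a Gaussian on $\mathbb R^n$, and let $h$ be affine with variance one under $\mu$. The *zoom* of $\mu$ along $h$ is the Gaussian $\mu'$ given by
$$\frac{d\mu'}{d\mu}=\frac{e^{-3h^2/2}}{M_h},\qquad M_h=\mathbb E_\mu e^{-3h^2/2}=\tfrac12e^{-3(\mathbb E_\mu h)^2/8}.$$
A *run* starts at $\mu=\gamma$ and proceeds in rounds, each ending with a zoom. It stops once the product of the factors $1/M_h$ exceeds $e^{2L}$.

A run has at most $3L$ rounds. Every Gaussian used in a round is *admissible*, meaning that $d\mu/d\gamma\le e^{2L}$. Within a round we work in *whitened coordinates*, in which $\mu$ is standard. The norm $\|\cdot\|$ always refers to the original measure $\gamma$.

Fix a width $\sigma\in(0,1)$, and let $Z$ be standard Gaussian. A *random center* is a vector $U\sim\mathcal N(0,(1-\sigma^2)I)$. The *averaged piece* at a center $u$ is
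$$\bar\ell_u=\mathbb E_Z\,\ell_{J(u+\sigma Z)}.$$
It is a convex combination of true pieces, so $\bar\ell_u\le f$ everywhere. Each active piece is a tangent plane of $f$, so Gaussian integration by parts gives
$$\bar\ell_u(x)=\Big\langle \mathbb E[Zf(u+\sigma Z)],\frac{x-u}{\sigma}\Big\rangle+\mathbb E\big[(1+n-|Z|^2)f(u+\sigma Z)\big].\tag{1}$$

**Definition 3.2 (MaxZoom).** Set $\sigma=L^{-24}$. In each round, draw independent random centers $U,U'$. Compute and record estimates $\lambda,\lambda'$ of $\bar\ell_U,\bar\ell_{U'}$. Then zoom along $\lambda-\lambda'$, scaled to have variance one. If this difference is constant, stop.

**Why zoom where two averaged pieces cross?** Suppose both averaged pieces are close to $\ell_j$ on $C_j$, while their slopes differ noticeably. Then $C_j$ lies close to the hyperplane on which they agree. Zooming toward that hyperplane increases the probability of $C_j$.

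## 4 Theoretical Guarantees

We first measure the progress made by a zoom and show how to estimate averaged pieces. We then prove that useful centers are drawn often enough. All proofs are in Appendix A.

### 4.1 Progress from zooming

Call a zoom along $h$ *good for a set $P$* if $\mathbb E_\mu[\,|h|\mid P\,]\le1/8$.

**Lemma 4.1 (Good zooms).** Let $\gamma(P)\ge e^{-L}$. A good zoom multiplies $\mu(P)$ by at least $3/2$. Suppose that, after any history consisting of good zooms, the next round achieves a given goal or makes a good zoom with probability at least $q$. Then the run achieves the goal with probability at least $q^{3L}$.

### 4.2 Local moments from global samples

Let $H_\beta$ be the orthonormal Hermite polynomials. In whitened coordinates, the *local moments* of a function $\psi$ are
$$c_\psi(u)=\big(\mathbb E[\psi(u+\sigma Z)H_\beta(Z)]\big)_{|\beta|\le2}.$$

**Lemma 4.2 (Estimation).** Let $\delta\le e^{-L}$. Suppose $X\sim\gamma$, $\|\mathbb E[Y^2\mid X]\|\le e^L$ and $\|\mathbb E[Y\mid X]-\psi\|\le\delta^3$. For any admissible $\mu$, one can estimate $c_\psi(U)$ to Euclidean error $\delta$ in time $(n+1)^{O(\sigma^{-2}\log(1/\delta))}$. The failure probability, over fresh samples and the random center $U$, is at most $\delta$.

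### 4.3 Deep centers of a polyhedron

**Lemma 4.3 (Deep centers).** Let $t_a(x)=c_a-\langle n_a,x\rangle$ be at most $e^L$ affine functions with $|n_a|=1$. Suppose $P=\bigcap_a\{t_a\ge0\}$ has standard Gaussian mass at least $e^{-L}$, and let $m$ be its Gaussian centroid. Call $a$ *thin* if $t_a(m)\le L^{-2}$. Set $\sigma=L^{-24}$, $\rho=L\sigma$, and
$$D=\{u:\ t_a(u)\ge-\rho\text{ for all }a,\quad t_a(u)\ge L^2\rho\text{ for all }a\text{ that are not thin}\}.$$
Then a random center lies in $D$ with probability at least $\exp(-O(L^{31}))$.

The bound does not depend on the dimension. Shrinking all of $P$ toward $m$ would give a volume loss that does. The proof instead shrinks within a subspace of dimension $O(L)$.

### 4.4 Finding a piece or a thin direction

**Lemma 4.4 (One round).** Let $f$ have at most $e^L$ pieces, each of norm at most one. Let $\mu$ be admissible with $\mu(C_j)\ge e^{-L}$. Draw independent random centers $U,U'$ with $\sigma=L^{-24}$. With probability at least $\exp(-O(L^{31}))$, one of the following holds.

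1. $\|\bar\ell_U-\ell_j\|\le e^{-L}/2$.
2. For all affine $\lambda,\lambda'$ within $e^{-L^2}$ of $\bar\ell_U,\bar\ell_{U'}$, the difference $\lambda-\lambda'$ is nonconstant and gives a good zoom for $C_j$.

### 4.5 Main regression theorem

**Theorem 4.5 (Regression without separation).** Let $\varepsilon\in(0,1/2]$. In the model of Definition 2.1, there is an algorithm with running time
$$\mathrm{poly}(d)\cdot\exp\big((\log(2k/\varepsilon))^{O(1)}\big)$$
that outputs a maximum $\hat f$ of at most $k$ affine functions. With probability at least $9/10$, we have $\|\hat f-f\|\le\varepsilon$, and every $\ell_j$ with $\gamma(C_j)\ge\varepsilon$ is within $\varepsilon$ of a piece of $\hat f$.

Some condition on $\gamma(C_j)$ is needed for recovery, since a piece whose cell receives no samples leaves no trace. The prediction guarantee needs no such condition.

### 4.6 From noisy to exact labels, and learning polyhedra

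**Proposition 4.6 (Finding flat faces).** Let $K\subseteq\mathbb R^n$ be convex, and let $w\in[e^{-L},1]$. Suppose $X\sim\gamma$ and $Y\in\{0,1\}$ satisfy $\Pr(Y\ne\mathbf 1_K(X))\le e^{-CL}$, for a sufficiently large absolute constant $C$. In time $(n+1)^{O(L)}e^{O(L^2)}$, one can compute a list of $e^{O(L^2)}$ affine functions with the following property. For each affine $t$ with unit slope such that
$$K\subseteq\{t\ge0\}\qquad\text{and}\qquad\gamma(K\cap\{t\le w\})\ge e^{-L},$$
the list has a member within $33w$ of $t$, with probability at least $1-e^{-L}$.

**Theorem 4.7 (Exact labels).** If $Y=f(X)$, the conclusion of Theorem 4.5 holds with running time $\mathrm{poly}(d,k,1/\varepsilon)+(k/\varepsilon)^{O(\log(k/\varepsilon))}$.

**Theorem 4.8 (Intersections of halfspaces).** Let $K\subseteq\mathbb R^d$ be an intersection of $k$ halfspaces, and let $\varepsilon\in(0,1/2]$. Given Gaussian examples labeled by $\mathbf 1_K$, an algorithm running in time $(dk/\varepsilon)^{O(\log(k/\varepsilon))}$ outputs an intersection $\hat K$ of $O(k\log(1/\varepsilon))$ halfspaces. With probability at least $9/10$, $\gamma(K\triangle\hat K)\le\varepsilon$.

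## 5 Limitations

Our algorithms are quasi-polynomial, not polynomial, in both time and sample size. The exponent in Theorem 4.5 is large and has not been optimized: the proof gives $\exp(O(L^{82}))$. We make no claim of practical efficiency. The proofs need Gaussian covariates, and they tolerate only a very small error in the model for $\mathbb E[Y\mid X]$.

## 6 Conclusion

Max-affine regression under the Gaussian distribution can be solved in quasi-polynomial time with no separation assumption. It is enough to know that a cell has few facets and non-negligible mass. Two questions remain. The first is whether time $\mathrm{poly}(d,k,1/\varepsilon)$ is possible. The second is whether noisy labels admit the logarithmic exponent of Theorem 4.7.

## Appendix A: Proofs

### A.1 Preliminaries and technical lemmas

We use five standard facts.

- **(G1)** If $Z$ is standard Gaussian and $E$ is an event of probability $q$, then $|\mathbb E[Z\mid E]|\le\sqrt{2\log(1/q)}$. This is Jensen's inequality applied to the moment generating function.
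- **(G2)** For every set $S$ and vector $v$, $\gamma(S+v)\ge\gamma(S)^2e^{-|v|^2}$, by Cauchy–Schwarz. If $S=-S$, then $\gamma(S+v)\ge\gamma(S)e^{-|v|^2/2}$, by Jensen's inequality.
- **(G3)** Under $\gamma$ conditioned on a convex set, $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$ [2]. Under $\gamma$, $\mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\psi|$ [18].
- **(G4)** For nonzero affine $\lambda$, $\gamma(|\lambda|\le\eta)=O(\eta/\|\lambda\|)$.
- **(G5)** An admissible $\mu$ has covariance between $e^{-4L}I$ and $I$, by comparison of one-dimensional densities. Its mean has length at most $2\sqrt L$, as in (G1). Hence the $L^2(\mu)$ and $L^2(\gamma)$ norms of an affine function agree up to a factor $e^{O(L)}$.

**Proof of Lemma 4.1.** Since $e^{-3h^2/2}\ge1-2|h|$, a good zoom satisfies
$$\mu'(P)\ge\frac{3\mu(P)}{4M_h}\ge\frac32\mu(P).$$
After $r$ good zooms, $(3/2)^r\le e^L$, so $r<3L-1$. The first inequality also bounds the product of the factors $1/M_h$ by $(4/3)^r/\gamma(P)\le e^{2L}$. The run has therefore not stopped. So if every round achieves the goal or makes a good zoom, the goal is achieved within $3L$ rounds. ∎

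**Proof of Lemma 4.2.** Let $\phi=\mathbb E[Y\mid X]$, and let $r=\lceil C\sigma^{-2}\log(1/\delta)\rceil$ for a large constant $C$. In whitened coordinates, estimate each Hermite coefficient of $\phi$ of degree at most $r$ by averaging $Y\,(d\mu/d\gamma)\,H_\beta$.

Hypercontractivity gives $\mathbb E_\mu H_\beta^4\le9^r$ [17]. By Cauchy–Schwarz, each summand has variance at most $e^{4L}3^r$. There are at most $(n+1)^r$ coefficients. Thus $(n+1)^{O(r)}$ samples give a polynomial $\hat\phi$ with
$$\mathbb E\|\hat\phi-\phi_{\le r}\|_{L^2(\mu)}^2\le\delta^4.$$
We return $c_{\hat\phi}(U)$.

For any function $\chi$, the quantity $\mathbb E|c_\chi(U)|^2$ is the squared norm of the part of $\chi(U+\sigma Z)$ with Hermite degree at most two in $Z$. Let $\chi_i$ be the degree-$i$ Hermite component of $\chi$. The Hermite addition formula gives
$$\mathbb E|c_\chi(U)|^2=\sum_i\Pr\big(\mathrm{Bin}(i,\sigma^2)\le2\big)\,\|\chi_i\|_{L^2(\mu)}^2.$$
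We apply this to the three sources of error.

- For $\chi=\hat\phi-\phi_{\le r}$, the expectation is at most $\delta^4$.
- For $\chi=\phi_{>r}$, a Chernoff bound gives at most $e^{-r\sigma^2/8}e^{3L}\le\delta^4$.
- For $\chi=\phi-\psi$, we get at most $e^{2L}\delta^6\le\delta^4$.

The mean squared error is at most $9\delta^4\le\delta^3$, and Markov's inequality finishes the proof. ∎

**Lemma A.1 (Dimension reduction).** In time $\mathrm{poly}(d,k,1/\zeta)$, one can find an orthogonal projection $\Pi$ of rank at most $k+1$ with the following property. With probability at least $0.99$, some maximum $f'$ of at most $k$ affine functions of $\Pi x$, each of norm at most one, satisfies $\|f-f'\|\le\zeta$.

*Proof.* Assume $d>k+1$. Let
$$z=\mathbb E[YX]=\mathbb E\nabla f,\qquad H=\mathbb E[Y(XX^\top-I)]=\mathbb E[\nabla f(X)X^\top].$$
The matrix $H$ has rank at most $k$ and trace at most $k$. Estimate $z$ and $H$ to error $\eta$ in Euclidean and operator norm. Let $\Pi$ project onto the span of $\hat z$ and the top $k$ eigenvectors of $\hat H$. Every unit vector $v\in\ker\Pi$ then satisfies $|\langle z,v\rangle|\le\eta$ and $v^\top Hv\le2\eta$.

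For a positive semidefinite matrix $A$, $|Av|^2\le(v^\top Av)\operatorname{tr}A$. Apply this to the Hessian of the convex function $f_\beta=\beta^{-1}\log\sum_ae^{\beta\ell_a}$. Use (G3) for $\partial_vf_\beta$, then Cauchy–Schwarz, and let $\beta\to\infty$. This gives
$$\sum_a\gamma(C_a)|\langle w_a,v\rangle|=\mathbb E|\partial_vf|\le\eta+\sqrt{\pi\eta k}=:\eta'.$$
Choosing $v$ along $(I-\Pi)w_a$ shows that $\gamma(C_a)\,|(I-\Pi)w_a|\le\eta'$.

Let $f'$ be the maximum of $\ell_a\circ\Pi$ over the pieces with $\gamma(C_a)\ge\sqrt{\eta'}$. On their cells, the $L^2$ error is at most $\sqrt{k\eta'}$. The other cells have total mass at most $k\sqrt{\eta'}$. Both functions have $L^4$ norm $O(k^{1/4})$, so these cells contribute $O(\sqrt k\,\eta'^{1/8})$. Take $\eta$ polynomially small in $\zeta/k$. ∎

**Lemma A.2 (Selection).** Let $k\le e^{L/32}$ and $\theta=e^{-L/2}$. Suppose a list $\mathcal L$ has a member within $e^{-L}$ of each piece of $f$ whose cell has mass at least $e^{-L}$. Suppose we can sample $(X,\tilde Y)$ with $X\sim\gamma$ and $\Pr(|\tilde Y-f(X)|>\theta)\le\theta$. Then, in time $\mathrm{poly}(n,|\mathcal L|,e^L)$ and with probability at least $0.99$, we find $\hat f$ with at most $k$ pieces and $\|\hat f-f\|=O(e^{-L/64})$.

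*Proof.* Set $p=\theta^{1/4}$. For each $\lambda\in\mathcal L$, estimate $\Pr(|\lambda(X)-\tilde Y|\le2\theta)$ to error $p/8$. Keep $\lambda$ if the estimate is at least $p/2$. The approximation of a piece with cell mass at least $p$ has agreement probability at least $p-2\theta$, so it is kept.

Conversely, a kept $\lambda$ satisfies $\gamma(|\lambda-f|\le3\theta)\ge p/4$. Hence $\gamma(|\lambda-\ell_a|\le3\theta)\ge p/(4k)$ for some $a$. By (G4), $\|\lambda-\ell_a\|=O(k\theta/p)\le\sqrt\theta$.

Choose a maximal set of kept functions with pairwise distances greater than $2\sqrt\theta$, and let $\hat f$ be their maximum. There are at most $k$ of them. Each is within $\sqrt\theta$ of a true piece, and each piece with cell mass at least $p$ is within $3\sqrt\theta$ of one of them. The $L^2$ error on those cells is $O(\sqrt{k\theta})$. By the $L^4$ bound, the error on the remaining cells is $O(k^{1/4}(kp)^{1/4})=O(e^{-L/64})$. ∎

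### A.2 Proof of Lemma 4.3

Set
$$s=L^{-9},\qquad\kappa=L^{-7},\qquad\alpha=s^2=L^{-18},$$
and recall that $\rho=L^{-23}$. By (G1), $|m|\le\sqrt{2L}$.

**Step 1: Local centroids.** Write $X=\sqrt{1-s^2}\,V+sZ$, with $V,Z$ independent standard Gaussians. The set
$$G=\{v:\Pr(X\in P\mid V=v)\ge e^{-L}/2\}$$
has mass at least $e^{-L}/2$. For $v\in G$, let
$$m_v=\mathbb E[X\mid X\in P,\ V=v]=\sqrt{1-s^2}\,v+sz_v.$$
Then $m_v\in P$, and (G1) gives $|z_v|\le2\sqrt L$. Call $a$ *tight at $v$* if $t_a(m_v)\le\kappa s$.

**Step 2: Tight normals lie near a small subspace.** Greedily choose tight normals $n_{a_1},\dots,n_{a_r}$, each at distance more than $10\kappa$ from the span of its predecessors. Given $V=v$, the vector $(t_{a_i}(X))_{i\le r}$ is Gaussian with density at most $(10\sqrt{2\pi}\,\kappa s)^{-r}$.

Given also $X\in P$, its entries are nonnegative. By Markov's inequality, their sum is at most $2r\kappa s$ with probability at least $1/2$. The corresponding simplex has volume $(2r\kappa s)^r/r!\le(2e\kappa s)^r$. Therefore
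$$\frac{e^{-L}}4\le\Big(\frac{2e}{10\sqrt{2\pi}}\Big)^r\le e^{-r},$$
and $r\le2L$. Every tight normal is within $10\kappa$ of the chosen span.

**Step 3: Fixing the subspace.** There are at most $e^{3L^2}$ possible spans. One of them is therefore used on a subset of $G$ of mass at least $e^{-4L^2}$. Let $\Pi$ project onto it, and put $n_a^\perp=(I-\Pi)n_a$. By Gaussian concentration, the inequalities
$$|\Pi v|\le5L,\qquad|\langle n_a^\perp,v\rangle|\le5L|n_a^\perp|\quad\text{for all }a\tag{2}$$
fail on a set of mass at most $e^{-8L^2}$. Removing that set leaves a set $G'$ of mass at least $e^{-5L^2}$. For $v\in G'$, we also have
$$|\Pi(m-m_v)|\le6L,\qquad|\langle n_a^\perp,m-m_v\rangle|\le6L|n_a^\perp|.\tag{3}$$

**Step 4: Moving toward the centroid.** Let $\tau=\sqrt{1-2\sigma^2}-\sqrt{1-s^2}$, so that $0\le\tau\le\alpha$. For $v\in G'$, define
$$u_v=m_v+\alpha\Pi(m-m_v)+\tau(I-\Pi)v.$$
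If $a$ is not tight at $v$, then (2) and (3) give
$$t_a(u_v)\ge\kappa s-11L\alpha\ge2L^2\rho.$$
If $a$ is tight, then $|n_a^\perp|\le10\kappa$, and
$$\begin{aligned}t_a(u_v)&=(1-\alpha)t_a(m_v)+\alpha t_a(m)+\alpha\langle n_a^\perp,m-m_v\rangle-\tau\langle n_a^\perp,v\rangle\\&\ge\alpha t_a(m)-110L\alpha\kappa\\&\ge\alpha t_a(m)-\rho/2.\end{aligned}$$
We always have $t_a(m)\ge0$, and $\alpha t_a(m)\ge L^3\rho$ when $a$ is not thin. It follows that
$$u_v+\sigma S\subseteq D,\qquad\text{where }S=\{z:|\langle n_a,z\rangle|\le L/2\text{ for all }a\}.$$

**Step 5: The probability of reaching $D$.** The set $S$ is symmetric and has mass at least $1/2$. Moreover,
$$\big|u_v-\sqrt{1-2\sigma^2}\,v\big|=\big|sz_v+\alpha\Pi(m-m_v)-\tau\Pi v\big|\le3s\sqrt L.$$
Represent the random center as $U=\sqrt{1-2\sigma^2}\,V+\sigma W$, with $W$ an independent standard Gaussian. For $v\in G'$, (G2) gives
$$\Pr(U\in D\mid V=v)\ge\tfrac12\exp\Big(-\frac{9s^2L}{2\sigma^2}\Big)=\tfrac12\exp\big(-\tfrac92L^{31}\big).$$
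Multiplying by $\gamma(G')$ proves the lemma. ∎

### A.3 Proof of Lemma 4.4

The claim is immediate if $f$ has one piece. Otherwise, work in whitened coordinates. For $a\ne j$, write
$$\ell_j-\ell_a=N_at_a,\qquad t_a(x)=c_a-\langle n_a,x\rangle,\qquad|n_a|=1.$$
By (G5), $0<N_a\le2$. Apply Lemma 4.3 to $P=C_j$, obtaining $m$ and $D$. Let $\nu$ be $\mu$ conditioned on $C_j$. Since $d\nu/d\gamma\le e^{3L}$, every function satisfies $\mathbb E_\nu|\chi|\le e^{3L}\|\chi\|$.

With $\pi_a(u)=\Pr(J(u+\sigma Z)=a)$, we have
$$\ell_j-\bar\ell_u=\sum_{a\ne j}\pi_a(u)N_at_a.\tag{4}$$
Call $a$ *visible from $u$* if $t_a(u)\le\rho$. A piece can be active only where $t_a\le0$, so an invisible piece has $\pi_a(u)\le e^{-L^2/2}$. Invisible pieces thus contribute at most $e^{-L^2/3}$ to (4), in both $\|\cdot\|$ and $L^1(\nu)$.

Fix $\eta=e^{-C_1L}$ for a large absolute constant $C_1$. For $u\in D$, let $a=a(u)$ maximize the score $N_a2^{-t_a(u)/(9\rho)}$.

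**Step 1: A small score identifies the piece.** Suppose the maximum score is at most $\eta$. Every visible $b$ then has $N_b\le2\eta$. It is also thin, because $u\in D$. Hence $|c_b|\le t_b(m)+|m|\le1+\sqrt{2L}$. By (4) and (G5),
$$\|\bar\ell_u-\ell_j\|\le e^{O(L)}\eta+e^{-L^2/3}\le e^{-L}/2.$$

**Step 2: A large score bounds the nearby pieces.** Suppose the maximum score exceeds $\eta$, and write $N=N_a$. Since $t_a(u)\ge-\rho$, we have $N\ge\eta/2$. Since $N\le2$, the integer $i=\lceil t_a(u)/\rho\rceil$ lies between $-1$ and $O(L)$. Put
$$r=i+7,\qquad u_\pm=u\pm r\rho\,n_a.$$
Any $b$ visible from $u$, $u_+$ or $u_-$ satisfies $t_b(u)\le(i+8)\rho<t_a(u)+9\rho$. Maximality of the score gives $N_b\le2N$. Such a $b$ is also thin, because $t_b(u)<L^2\rho$. As $t_b\ge0$ on $C_j$, we have $\mathbb E_\nu|t_b|=t_b(m)\le L^{-2}$. So (4) yields
$$\mathbb E_\nu|\bar\ell_{u_\pm}-\ell_j|\le2NL^{-2}+e^{-L^2/3}\le3NL^{-2}.\tag{5}$$

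**Step 3: The two slopes differ.** Let $g(x)=\mathbb E(f-\ell_j)(x+\sigma Z)$. This function is convex and nonnegative, and $\nabla g(x)$ is the slope of $\bar\ell_x-\ell_j$. Treating visible and invisible pieces separately gives
$$g(u)\le2N\Big(\rho+\sigma\,\mathbb E\max_b|\langle n_b,Z\rangle|\Big)+2e^L\sigma e^{-L^2/2}\le3N\rho.$$
Also $g(u_+)\ge-Nt_a(u_+)\ge7N\rho$ and $g(u_-)\ge0$. By convexity,
$$\begin{aligned}\langle\nabla g(u_+),n_a\rangle&\ge\frac{g(u_+)-g(u)}{r\rho}\ge\frac{4N}r,\\ \langle\nabla g(u_-),n_a\rangle&\le\frac{g(u)-g(u_-)}{r\rho}\le\frac{3N}r.\end{aligned}\tag{6}$$

**Step 4: Independent centers suffice.** Partition $D$ into the class of Step 1 and one class for each pair $(a,i)$. There are $e^{O(L)}$ classes, so some class $D_0$ has probability at least $\exp(-O(L^{31}))$. If it is the class of Step 1, the first alternative follows.

Otherwise $a$, $N$ and $r$ are constant on $D_0$. Since $r\rho\le1$, (G2) shows that the event
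$$U\in D_0+r\rho\,n_a,\qquad U'\in D_0-r\rho\,n_a$$
has probability at least $\exp(-O(L^{31}))$. On this event, (5) and (6) apply to $U$ and $U'$ separately.

Errors of size $e^{-L^2}$ are negligible because $N\ge e^{-O(L)}$. So $\lambda-\lambda'$ has whitened slope of length at least $N/(2r)$, while $\mathbb E_\nu|\lambda-\lambda'|\le7NL^{-2}$. Its normalization $h$ satisfies $\mathbb E_\nu|h|\le14rL^{-2}\le1/8$. ∎

### A.4 Proof of Theorem 4.5

Take $L=C\log(k/\varepsilon)$ for a large absolute constant $C$, and set $\delta=\exp(-L^{33})$.

**Step 1: Reducing the dimension.** Apply Lemma A.1 with $\zeta=\delta^3$. We now work with the pairs $(\Pi X,Y)$ and the function $f'$, in dimension $n\le k+1$. We have $\|\mathbb E[Y^2\mid X]\|\le1+\sqrt{3k}\le e^L$, and conditional expectation contracts $L^2$. The hypotheses of Lemma 4.2 therefore hold with $\psi=f'$.

**Step 2: Estimating averaged pieces.** Insert the estimates of Lemma 4.2 into (1), using fresh samples each time. Except with probability $\delta$, we have $|U|\le e^L$. By (G5), each estimated averaged piece then has error at most $e^{O(L)}\delta\le e^{-L^2}$, except with total probability $2\delta$.

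**Step 3: Building the list.** Fix a piece of $f'$ whose cell has mass at least $e^{-L}$. By Lemma 4.4, after any history of good zooms, the next round records an $e^{-L}$-approximation of this piece or makes a good zoom with probability at least $\exp(-O(L^{31}))-4\delta$. By Lemma 4.1, one run records such an approximation with probability at least $\exp(-O(L^{32}))$.

Perform $\exp(C'L^{32})$ independent runs, for a large absolute constant $C'$, and let $\mathcal L$ contain everything recorded. With probability at least $0.98$, all such pieces are found and all estimates are accurate.

**Step 4: Selecting the pieces.** Let $\tilde Y=\max_{\lambda\in\mathcal L}\lambda(x)$. Every averaged piece lies below $f'$. So, outside the cells of mass less than $e^{-L}$,
$$|\tilde Y-f'(x)|\le e^{-L}\sqrt{1+|x|^2}.$$
Thus $|\tilde Y-f'|\le e^{-L/2}$, except with probability $(k+n+1)e^{-L}\le e^{-L/2}$. Lemma A.2 returns $\hat f$ with at most $k$ pieces and $\|\hat f-f\|\le\omega$, where $\omega=O(e^{-L/64})\le\varepsilon$.

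**Step 5: Recovering parameters.** Let $\gamma(C_j)\ge\varepsilon$. By Markov's inequality, $|\hat f-\ell_j|\le\omega\sqrt{2/\varepsilon}$ on a subset of $C_j$ of mass at least $\varepsilon/2$. Some piece $\lambda$ of $\hat f$ is active on a part of this subset of mass at least $\varepsilon/(2k)$. By (G4),
$$\|\lambda-\ell_j\|=O(\omega k\varepsilon^{-3/2})\le\varepsilon.$$

The total failure probability is below $1/10$. After projection, each estimate costs $(k+2)^{O(L^{48}\cdot L^{33})}$. The total time is therefore $\mathrm{poly}(d)\exp(O(L^{82}))$. ∎

### A.5 Proof of Proposition 4.6

We use runs with $\sigma^2=1/2$. A round does the following.

1. Let $W$ be the span of the slopes of all earlier zooms, in the original coordinates. Record an $e^{-L}$-net of the affine functions with slope in $W$ and norm at most $L$. The net has size $e^{O(L^2)}$.
2. In whitened coordinates, draw a random center $U$. Estimate $G=\mathbb E[Z\mathbf 1_K(U+\sigma Z)]$ by Lemma 4.2 with $\delta=e^{-C'L}$, for a large constant $C'$. Let $\hat n$ be the direction of the estimate, chosen arbitrarily if the estimate is zero.
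3. Draw $b$ uniformly from $[-L,L]$, and zoom along $h(x)=\langle\hat n,x\rangle-b$.

Fix $t$ as in the statement, and let $P=K\cap\{t\le w\}$. Consider a round after a history of good zooms for $P$. Let $s$ be the standard deviation of $t$ under $\mu$.

**Step 1: A small variance identifies $t$.** The covariance of $\mu$ preserves $W$ and is the identity on $W^\perp$. So the slope of $t$ is within $s$ of $W$. Applying (G1) to $P$ under $\gamma$ gives $|t(0)|\le1+\sqrt{2L}$. If $s\le32w$, the net therefore has a member within $33w$ of $t$.

Now assume $s>32w$. Choose whitened coordinates with $t=s(c-x_1)$. Then
$$K\subseteq\{x_1\le c\},\qquad P\subseteq\{c-1/32\le x_1\le c\}.$$
The centroid $m$ of $P$ has $|m|\le\sqrt{2L}$, so $|c|\le1+\sqrt{2L}$.

**Step 2: Centers beyond the face.** Write $U=V/\sqrt2$ with $V=(V_1,V')$, and set $T=V_1-\sqrt2c$. With probability at least $e^{-O(L)}$, we have $T\in[200\sqrt L,200\sqrt L+1]$. Fix such a value of $V_1$.

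Let $E$ be the event $(V+Z)/\sqrt2\in K$. It implies $Z_1\le-T$. Define
$$R(V')=\Pr(E\mid V',\ Z_1\le-T).$$
When $V'$ is random, the last $n-1$ coordinates of $(V+Z)/\sqrt2$ are standard Gaussian. The first coordinate is independent of them. On $[c-1,c]$, its density is at least $e^{-(T+\sqrt2)^2/2}$ times the standard density. Since $\Pr(Z_1\le-T)\le e^{-T^2/2}$,
$$\mathbb ER(V')\ge\mu(P)\,e^{-\sqrt2T-1}\ge2e^{-2L}.$$
As $R\le1$, we have $R(V')\ge e^{-2L}$ with probability at least $e^{-2L}$.

**Step 3: The local moment reveals the normal.** Fix such a $V'$. Conditioning on $Z_1\le-T$ leaves $Z'=(Z_2,\dots,Z_n)$ standard Gaussian. By (G1),
$$|\mathbb E[Z'\mid E]|\le2\sqrt L,\qquad\text{whereas}\qquad\mathbb E[Z_1\mid E]\le-200\sqrt L.$$
So the direction of $G$ is within $1/100$ of $-e_1$. Its length is at least $Te^{-2L}\Pr(Z_1\le-T)\ge e^{-O(L)}$. For large $C'$, it follows that $|\hat n+e_1|\le1/32$ with probability at least $e^{-O(L)}$.

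**Step 4: The zoom is good.** With probability $1/(32L)$, we have $|b-\langle\hat n,m\rangle|\le1/32$. Let $\nu$ be $\mu$ conditioned on the convex set $P$. By (G3),
$$\mathbb E_\nu|h|\le\mathbb E_\nu|x_1-m_1|+\mathbb E_\nu|\langle\hat n+e_1,x-m\rangle|+\tfrac1{32}\le\tfrac3{32}.$$
Lemma 4.1 now gives success probability at least $e^{-O(L^2)}$ per run, and $e^{O(L^2)}$ runs prove the proposition. ∎

### A.6 Proof of Theorem 4.7

Choose $L$ as in Section A.4. Apply Lemma A.1 with $\zeta=e^{-C''L}$ for a large constant $C''$. Append an independent standard Gaussian coordinate $X_0$ to each $\Pi X$, and use the label $\mathbf 1\{X_0\ge Y\}$. This label differs from membership in
$$K=\{(x,x_0):x_0\ge f'(x)\}$$
with probability at most $\mathbb E|f-f'|\le\zeta$.

Let $\ell_j$ be a piece of $f'$ with cell mass at least $e^{-L}$. Put $w=e^{-2L}$ and $t=(x_0-\ell_j(x))/\sqrt{1+|w_j|^2}$. At least half of the cell satisfies $|\ell_j|\le3\sqrt L$. Integrating over $x_0\in[\ell_j(x),\ell_j(x)+w]$ gives $\gamma(K\cap\{t\le w\})\ge e^{-9L}$.

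Proposition 4.6, with $9L$ in place of $L$, finds $t$ to error $33w$. The coefficient of $x_0$ in $t$ is at least $1/\sqrt2$. Solving each candidate's zero set for $x_0$, where possible, therefore finds $\ell_j$ to error $O(w)\le e^{-L}$.

Apply Lemma A.2 with $\tilde Y=Y$, and then Step 5 of Section A.4. Dimension reduction costs $\mathrm{poly}(d,k,1/\varepsilon)$. Projecting the later samples costs $d\,e^{O(L^2)}\le d^2+e^{O(L^2)}$, and everything else costs $e^{O(L^2)}$. ∎

### A.7 Proof of Theorem 4.8

Write $K=\bigcap_j\{t_j\ge0\}$, with unit slopes. By estimating $\gamma(K)$, we may either output the empty set with error at most $\varepsilon$ or assume $\gamma(K)\ge\varepsilon/4$. Let $w=(\varepsilon/k)^C$ for a large constant $C$, and define $L$ by $e^{-L}=\varepsilon^2w^2/(32k)$.

**Step 1: Facets with little nearby mass can be dropped.** Let
$$I=\{j:\gamma(K\cap\{t_j\le w\})\ge e^{-L}\},\qquad K_I=\bigcap_{j\in I}\{t_j\ge0\}.$$
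We claim that $\gamma(K_I\setminus K)\le\varepsilon/4$. This is trivial if $I=[k]$. Otherwise, let $\psi$ be $\min_{j\notin I}t_j/w$, clipped to $[0,1]$.

On $K_I\setminus K$ we have $\psi=0$. On $K$ we have $\psi=1$ outside a set of mass at most $ke^{-L}\le\varepsilon/8$, and on that set $|\nabla\psi|\le1/w$. Applying (G3) on $K_I$ gives
$$\frac\varepsilon8\,\gamma(K_I\setminus K)\le\frac{ke^{-L}}{w^2}=\frac{\varepsilon^2}{32},$$
which proves the claim.

**Step 2: Finding candidates.** With probability at least $0.99$, Proposition 4.6 returns a list with a member $\hat t_j$ within $33w$ of $t_j$ for every $j\in I$. The signs of $t_j$ and $\hat t_j$ differ with probability at most
$$\gamma(|t_j|\le\sqrt w)+\gamma(|\hat t_j-t_j|>\sqrt w)=O(\sqrt w).$$

**Step 3: Greedy selection.** Let $r=\lceil k\log(4/\varepsilon)\rceil$, and draw $O(rL^2/\varepsilon^2)$ fresh examples. By Hoeffding's inequality and a union bound, with probability at least $0.99$, empirical and true errors differ by at most $\varepsilon/8$ for $K_I$ and for all intersections of at most $r$ candidates. For large $C$, each $\hat t_j$ also has the same sign as $t_j$ on the entire sample, with probability at least $0.99$.

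Keep the candidates whose halfspaces contain all positive examples. Repeatedly select the one that excludes the most remaining negative examples, for up to $r$ steps. The empirical error of $K_I$ is some $e_0\le3\varepsilon/8$. Since the at most $k$ candidates $\hat t_j$ are available, each step reduces any excess of the empirical error over $e_0$ by a factor $1-1/k$.

The final empirical error is at most $3\varepsilon/8+\varepsilon/4$, so the true error is at most $\varepsilon$. The running time is $(d+1)^{O(L)}e^{O(L^2)}$, with $L=O(\log(k/\varepsilon))$. ∎
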